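# A Sharp Threshold for Separating Objective Gaps in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Hessian similarity, a non-convex federated problem with two groups of clients can be solved with $O(\delta_f\Delta/\varepsilon^2)$ calls to one group and $O(\delta_g\Delta/\varepsilon^2)$ calls to the other. The similarity constants are separated, but each group pays for the entire initial gap $\Delta$. We ask whether a group pays less when its discrepancy from the server has range $B\ll\Delta$. For exact gradients and unrestricted server computation, the answer changes abruptly at

$$B^\star=\frac{\varepsilon^2}{2\delta_g}+\frac{\varepsilon^2}{2\min\{2\delta_f,\delta_g\}}.$$

If $B<B^\star$, the number of calls to this group can be made independent of $\Delta$. If $B>B^\star$ and $\Delta$ is large enough, the optimal number is

$$\Theta\Big(\big[\min\{\delta_f,\delta_g\}+\min\{1,B/B^\star-1\}\,\delta_g\big]\,\Delta/\varepsilon^2\Big)$$

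with absolute constants. The lower bound holds in high dimension for all randomized algorithms, unless the other group is called exponentially many times in the dimension. We also find the threshold for a sum of two smooth functions without server data.

## 1 Introduction

A federated server often holds data of its own, and these data describe some parts of the clients' distribution better than others. The paper *Complexity-Separated Schemes for Addressing Structured Heterogeneity in Federated Learning*, cited below as [CSS], models this situation by

$$\min_{x\in\mathbb R^d}\ \big[h(x)=f(x)+g(x)\big].\tag{1}$$

The losses $f$ and $g$ come from two kinds of data modes and are held by two groups of clients. The server knows approximations $f_1,g_1$. The discrepancies $F=f-f_1$ and $G=g-g_1$ have smoothness constants $\delta_f$ and $\delta_g$.

The method HASCA of [CSS] makes $O(\delta_f\Delta/\varepsilon^2)$ calls of $\nabla f$ and $O(\delta_g\Delta/\varepsilon^2)$ calls of $\nabla g$, where $\Delta$ is the initial gap of $h$. The accompanying lower bound places $f$ and $g$ on disjoint coordinates and gives each a gap of order $\Delta$. It therefore leaves room for improvement when one mode is *light*, meaning that its discrepancy has range $B\ll\Delta$. Both kinds of modes can be light.

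**Light rare modes.** If a rare mode has total weight $w$ and the loss takes values in $[0,1]$, then $B\le w$ even when the server has no sample of this mode.

**Light frequent modes.** If the server represents a mode well, uniform convergence of the loss makes the discrepancy small in value as well as in curvature.

This suggests optimizing first without the light group and contacting it only at the end. One would hope to pay $\delta_gB/\varepsilon^2$ calls in place of $\delta_g\Delta/\varepsilon^2$. We locate the exact value of $B$ at which the dependence on $\Delta$ becomes unavoidable, and determine how fast the cost grows beyond it.

## 2 Notation

Norms are Euclidean, $t_+=\max\{t,0\}$, and a function is *$\delta$-smooth* if its gradient is $\delta$-Lipschitz. A point is *$\varepsilon$-stationary* if $\|\nabla h(x)\|\le\varepsilon$. All results concern this pointwise criterion. The theorems of [CSS] are phrased through an averaged gradient, but their convergence proof also controls the gradient at a random iterate.

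We count calls of $\nabla f$ and $\nabla g$ separately. Since $f_1,g_1$ are known, these are equivalent to calls of $\nabla F$ and $\nabla G$. The symbols $O,\Omega,\Theta$ hide only absolute constants.

## 3 Our Contribution

The following statements hold under Assumptions 1–3 of Section 5.

- **Separation of gaps below the threshold.** If $B\le0.99B^\star$, a deterministic method makes $O(1+\delta_f\Delta/\varepsilon^2)$ and $O(1+\delta_gB/\varepsilon^2)$ calls. The second count remains independent of $\Delta$ for every $B<B^\star$ (Theorem 1).

- **A lower bound with the exact threshold.** For every $B>B^\star$, large $\Delta$ and large $d$, the number of calls of $\nabla g$ is linear in $\Delta$, unless $\nabla f$ is called exponentially often in $d$. The coefficient of $\Delta$ does not vanish as $B\downarrow B^\star$ (Theorem 3).

- **The optimal rate above the threshold.** After the jump, this coefficient grows linearly in $B/B^\star-1$ until it reaches the order achieved by HASCA. A method based on extrapolation attains it (Theorem 2).

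- **All-or-nothing laws.** In the same high-dimensional setting, a light frequent group either need not be contacted at all, or must be contacted as often as HASCA does, up to a constant. The same holds for a server that accesses its own smooth loss through gradients (Corollaries 2 and 3).

We do not determine the complexity at $B=B^\star$. Near the threshold, the bounds of Theorem 1 and the $\Delta$-independent term of Theorem 2 may not be optimal.

## 4 Related Works

### 4.1 Complexity Separation

Gradient sliding (Lan, 2016) separates the oracle complexities of a convex sum. Kovalev et al. (2022) apply sliding under similarity, and Bylinkin et al. (2026) develop accelerated separated methods for federated problems. The closest work is [CSS], whose non-convex bounds contain the total gap. So does the recent lower bound of Peng et al. (2026) for non-convex finite sums. We know of no earlier bound on the calls to one component in terms of its own range.

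### 4.2 Hessian Similarity and Closeness in Value

Chayti and Karimireddy (2022) and Woodworth et al. (2023) optimize with a proxy whose Hessian is close to that of the objective. Patel et al. (2022) prove non-convex communication lower bounds under similarity. Risteski and Li (2016) and Jin et al. (2018) study how much uniform error in function values optimization can tolerate. In those two works only the perturbed function can be queried. Here both components can be queried, and the cost is counted for each.

### 4.3 Techniques

Our anchor points combine majorization–minimization (Mairal, 2013) with the penalty in Ekeland's variational principle (Ekeland, 1974). Zero-chains hidden in random directions come from Woodworth and Srebro (2016) and Carmon et al. (2020). Smooth gates depending on many chain coordinates appear in Arjevani et al. (2023). Proposition 2 adapts the grid warm start of Vavasis (1993).

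The new ingredients are a chain in which a bounded component spends its range again at every stage, a gate that does not increase the smoothness constant, and the extrapolation argument near the threshold.

## 5 Setup

Let $h_1=f_1+g_1$ be continuously differentiable, and write

$$h=\Phi+G,\qquad \Phi=h_1+F=f+g_1.$$

Thus $\Phi$ is the objective available without the second group.

**Assumption 1.** $h(0)-\inf h\le\Delta$.

**Assumption 2.** $F$ is $\delta_f$-smooth and $G$ is $\delta_g$-smooth, where $\delta_f,\delta_g>0$.

**Assumption 3.** $\sup G-\inf G\le B$ with $0<B\le\Delta$, and $\Phi$ is $L$-smooth for some $L\in[\delta_f,\infty]$.

We impose no order on $\delta_f,\delta_g$, so $g$ may be either mode. The choice $L=\infty$ imposes no smoothness on $\Phi$ and is the setting of [CSS]. The choice $L=\delta_f$ covers a server without data. The restriction $L\ge\delta_f$ loses nothing, because the server can treat all of $\Phi$ as the first discrepancy.

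Define

$$a=\min\{2\delta_f,L\},\qquad \mu=\min\{a,\delta_g\},\qquad \lambda=\min\{L,\delta_g\},$$

$$B^\star=\frac{\varepsilon^2}{2\mu}+\frac{\varepsilon^2}{2\lambda},\qquad \eta=\min\Big\{1,\Big|\frac B{B^\star}-1\Big|\Big\},\qquad \sigma=\mu+\eta\,\delta_g.$$

Note that $\mu\le\lambda$, and that $\mu$ is within a factor of two of $\min\{\delta_f,\delta_g\}$.

| Setting | Threshold $B^\star$ |
|---|---|
| $L=\infty$ and $\delta_g\ge2\delta_f$ | $\varepsilon^2/(4\delta_f)+\varepsilon^2/(2\delta_g)$ |
| $\delta_g\le\delta_f$ | $\varepsilon^2/\delta_g$ |
| $L=\delta_f$ | $\varepsilon^2/\min\{\delta_f,\delta_g\}$ |

**Definition 1.** An *algorithm* knows $f_1,g_1$ and all the constants, and has unrestricted local computation. It chooses its queries adaptively and may be randomized. In the lower bounds, a call returns the function value together with the gradient.

There is no linear-span restriction. Our own methods are deterministic and use only gradients. Like HASCA, they solve non-convex subproblems involving $h_1$ exactly.

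## 6 Algorithms and Analysis

### 6.1 Below the Threshold

The first subroutine moves along a path on which $h$ has slope almost $\varepsilon$. The instruction **halt** ends the entire method and outputs the stated point.

> **Algorithm 1** `Walk`
>
> **Input:** point $x$, length $\ell$, accuracy $\theta\in(0,1/2]$, direction (descending or ascending)
>
> 1. Divide $\ell$ into equal steps $s\le\theta\varepsilon/(8\max\{\delta_f,\delta_g\})$. Set $w_f=w_g=x$ and call both oracles there.
> 2. For each step:
>    - For $k\in\{f,g\}$, if $\|x-w_k\|>\theta\varepsilon/(8\delta_k)$, set $w_k=x$ and call oracle $k$ there.
>    - Put $m(z)=h_1(z)+\langle\nabla F(w_f)+\nabla G(w_g),z\rangle$. If ascending, replace $m$ by $-m$.
>    - Let $x^+$ minimize $m(z)+(1-\theta/2)\varepsilon\|z-x\|$ over $\|z-x\|\le s$.
>    - If $\|x^+-x\|<s$, **halt** with $x^+$. Otherwise set $x=x^+$.
> 3. Return $x$.

**Lemma 1.** *`Walk` calls oracle $k$ at most $1+8\delta_k\ell/(\theta\varepsilon)$ times. If it halts, its output is $\varepsilon$-stationary. Otherwise it ends within distance $\ell$ of its start, and $h$ has changed by at least $(1-\theta)\varepsilon\ell$ in the chosen direction.*

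A descending walk from $0$ with $\theta=1/2$ and $\ell=3\Delta/\varepsilon$ must halt. This recovers the rates of [CSS].

The second subroutine optimizes $\Phi$ without calling $\nabla g$. It uses the majorant

$$U_y(x)=h_1(x)+F(y)+\langle\nabla F(y),x-y\rangle+\tfrac{\delta_f}2\|x-y\|^2.$$

The unknown constant $F(y)$ does not affect its minimizers.

> **Algorithm 2** `Anchor`
>
> **Input:** point $y$, accuracy $\theta>0$
>
> 1. Let $y^+$ minimize $U_y(x)+\frac{\theta\varepsilon}2\|x-y\|$ over $\mathbb R^d$.
> 2. If $\|y^+-y\|\le\theta\varepsilon/(4\delta_f)$, return $\bar x=y^+$. Otherwise set $y=y^+$ and repeat.

**Lemma 2.** *No iteration of `Anchor` increases $\Phi$, and every iteration except the last decreases it by at least $\theta^2\varepsilon^2/(8\delta_f)$. The output satisfies $\|\nabla\Phi(\bar x)\|\le\theta\varepsilon$. For all $x$, with $r=\|x-\bar x\|$,*

$$-\theta\varepsilon r-\tfrac a2r^2\ \le\ \Phi(x)-\Phi(\bar x)\ \le\ \theta\varepsilon r+\tfrac L2r^2.\tag{2}$$

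Near an anchor, $\Phi$ is nearly flat, so any slope of $h$ must come from $G$. The next lemma measures how much of its range $G$ spends below and above the anchor.

**Lemma 3.** *Let $\bar x$ be an anchor of accuracy $\theta\le1/5$ that is not $\varepsilon$-stationary. Put*

$$\bar\varepsilon=(1-2\theta)\varepsilon,\qquad \ell_\downarrow=\min\{\bar\varepsilon/a,\,3B/\bar\varepsilon\},\qquad \ell_\uparrow=\min\{\bar\varepsilon/L,\,3B/\bar\varepsilon\}.$$

*Consider walks of accuracy $\theta$ from $\bar x$, where a walk of length zero does nothing.*

1. *If the descending walk of length $\ell_\downarrow$ does not halt, then $G(\bar x)-\inf G\ge\bar\varepsilon^2/(2\mu)$.*
2. *If the ascending walk of length $\ell_\uparrow$ does not halt, then $\sup G-G(\bar x)\ge\bar\varepsilon^2/(2\lambda)$.*

The two bounds add up to $(1-2\theta)^2B^\star$, which explains the threshold.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $B<B^\star$. A deterministic algorithm finds an $\varepsilon$-stationary point with*

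$$O\Big(1+\frac{\delta_f\Delta}{\eta^2\varepsilon^2}\Big),\qquad O\Big(1+\frac{\delta_gB}{\eta\,\varepsilon^2}\Big)\qquad\text{calls of }\nabla f,\ \nabla g.$$

*If $\delta_gB<\varepsilon^2$, then `Anchor` with $\theta=1-\sqrt{\delta_gB}/\varepsilon$ finds such a point without any call of $\nabla g$.*

#### 6.1.1 Lower Bounds

The term $\delta_gB/\varepsilon^2$ is the usual zero-chain cost (Carmon et al., 2020). We record it in our model.

**Proposition 1.** *Let $L\ge\delta_g$ and $200\varepsilon^2/\delta_g\le B\le\Delta$. In all sufficiently large dimensions, an algorithm that finds an $\varepsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions 1–3 needs $\Omega(\delta_gB/\varepsilon^2)$ calls of $\nabla g$. This holds even if $F=0$.*

### 6.2 Above the Threshold

When $B>B^\star$, the light mode can carry a descending walk away from an anchor. If $B$ is only slightly above $B^\star$, however, such an escape must follow an almost straight path. Its initial part then reveals where it ends, and the rest can be skipped.

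We describe the method for $\theta=\sigma/\delta_g<1/100$. In this case $\mu=a$, and we choose units in which $\varepsilon=\mu=1$ (see the start of the Appendix).

> **Algorithm 3** `Probe-and-Jump`
>
> Set $z=0$ and $\ell=100\,\theta$.
>
> 1. Compute $\bar x=\texttt{Anchor}(z,\theta)$. Call both oracles at $\bar x$, and **halt** with $\bar x$ if it is $\varepsilon$-stationary.
> 2. From $\bar x$, make a descending walk of length $\ell$ and accuracy $1/100$. Let $x_1$ be its end.
> 3. Put $y=\bar x+(x_1-\bar x)/\ell$. Let $z$ minimize $U_y$ over the unit ball around $y$.
> 4. Estimate $\Phi(\bar x)-\Phi(z)$ using a $20$-point Riemann sum of $\nabla F$ on the segment. If the estimate is at least $0.2$, go to line 1.
> 5. With accuracy $\theta$, make a descending walk of length $1-\ell$ from $x_1$, and an ascending walk of length $\ell_\uparrow$ from $\bar x$.

Line 5 is expensive, but we prove that one of its walks always halts.

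**Theorem 2.** *Suppose Assumptions 1–3 hold and $B\ge B^\star$. A deterministic algorithm finds an $\varepsilon$-stationary point with*

$$O\Big(\frac{\delta_g^2}{\sigma^2}\cdot\frac{\delta_f\Delta}{\varepsilon^2}\Big),\qquad O\Big(\frac{\sigma\Delta}{\varepsilon^2}+\frac{\delta_g^2}{\mu\sigma}\Big)\qquad\text{calls of }\nabla f,\ \nabla g.$$

#### 6.2.1 Lower Bounds

In the hard instance, $\Phi$ has a long sequence of flat traps. Each trap has an exit that calls of $\nabla f$ cannot locate. The function $G$ reveals the exit and spends almost its whole range pushing the iterate out. On the steep descent that follows, $G$ returns to its initial level and is ready for the next trap.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $B^\star<B\le\Delta$ and $\Delta\ge50\varepsilon^2/\mu$. There are $c',d_0>0$, depending on the problem constants, such that the following holds for every $d\ge d_0$. For every algorithm that makes*

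$$\text{fewer than }\ c\,\frac{\sigma\Delta}{\varepsilon^2}\ \text{ calls of }\nabla g\qquad\text{and at most }\ e^{c'd}\ \text{ calls of }\nabla f,$$

*there is a $C^\infty$ instance satisfying Assumptions 1–3 on which the output is $\varepsilon$-stationary with probability less than $1/2$. One can take $g_1=0$, and also $f_1=0$ if $L=\delta_f$.*

**Corollary 1.** *Let $B^\star<B\le\Delta$ and $\Delta\ge200\,\varepsilon^2\delta_g^2/(\mu\sigma^2)$. Consider algorithms that succeed with probability at least $1/2$ under Assumptions 1–3 in every dimension, with any dimension-independent bound on the calls of $\nabla f$. Their optimal worst-case number of calls of $\nabla g$ is $\Theta(\sigma\Delta/\varepsilon^2)$.*

Indeed, the condition on $\Delta$ absorbs the additive term of Theorem 2. It also implies $\Delta\ge50\varepsilon^2/\mu$, because $\sigma\le2\delta_g$.

The exponential exception in Theorem 3 cannot be removed.

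**Proposition 2.** *Under Assumptions 1–3, an $\varepsilon$-stationary point can be found with $O(1+\delta_gB/\varepsilon^2)$ calls of $\nabla g$ and $O\big(\frac\Delta B(1+512\,\delta_fB/\varepsilon^2)^d\big)$ calls of $\nabla f$.*

### 6.3 Consequences

In [CSS] the bottleneck is the frequent group, for which $\delta_f\le\delta_g$. Exchanging the roles of $f$ and $g$ in Theorems 1 and 3, with $L=\infty$, gives the following.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $\delta_f\le\delta_g$, and $f-f_1$ has range at most $B\le\Delta$. If $\delta_fB<\varepsilon^2$, no call of $\nabla f$ is needed. If $\delta_fB>\varepsilon^2$ and $\Delta\ge50\varepsilon^2/\delta_f$, then in high dimension $\Omega(\delta_f\Delta/\varepsilon^2)$ calls of $\nabla f$ are needed in the worst case, unless $\nabla g$ is called exponentially often in $d$.*

We may also let the server's own loss play the role of $f$, taking $\delta_f=L$ and $\delta_g=\delta$. Theorems 1 and 3 and Proposition 2 then compare local computation with communication.

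**Corollary 3.** *Suppose Assumption 1 holds and the server accesses its $L$-smooth loss $h_1$ only through values and gradients. Let $h-h_1$ be $\delta$-smooth with $\delta\le L$, and let its range be at most $B\le\Delta$. If $\delta B<\varepsilon^2$, no communication is needed. If $\delta B>\varepsilon^2$ and $\Delta\ge50\varepsilon^2/\delta$, then in high dimension the worst case requires either $\Omega(\delta\Delta/\varepsilon^2)$ calls of $\nabla h$ or exponentially many local evaluations. With exponentially many local evaluations, $O(\delta B/\varepsilon^2)$ calls suffice.*

# Appendix

We use three elementary facts. First, Assumptions 1 and 3 give

$$\Phi(0)-\inf\Phi\le\Delta+B\le2\Delta.$$

Second, a gradient step in either direction shows that a bounded $\delta$-smooth function $\varphi$ satisfies Landau's inequality:

$$\frac{\|\nabla\varphi(x)\|^2}{2\delta}\le\min\{\varphi(x)-\inf\varphi,\ \sup\varphi-\varphi(x)\}\le\frac{\sup\varphi-\inf\varphi}2.\tag{3}$$

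Third, replacing every function $\varphi$ by $x\mapsto(\varepsilon^2/\mu)\,\varphi(\mu x/\varepsilon)$ multiplies gradients by $\varepsilon$, smoothness constants by $\mu$, and values by $\varepsilon^2/\mu$. We may therefore work in units where $\varepsilon=\mu=1$.

## A Proof of Lemma 1

Between two calls of oracle $k$, the walk covers a length greater than $\theta\varepsilon/(8\delta_k)$. This bounds the number of calls.

Consider a descending walk; the ascending case is the same with $-h$ in place of $h$. On the ball used in a step,

$$\|\nabla h-\nabla m\|\le\sum_{k\in\{f,g\}}\delta_k\Big(\frac{\theta\varepsilon}{8\delta_k}+s\Big)\le\frac{\theta\varepsilon}2.$$

If $x^+$ is interior, optimality gives $\|\nabla m(x^+)\|\le(1-\theta/2)\varepsilon$, so $x^+$ is $\varepsilon$-stationary. Otherwise $m(x^+)\le m(x)-(1-\theta/2)\varepsilon s$, and hence $h(x^+)\le h(x)-(1-\theta)\varepsilon s$. Summing over the steps proves the lemma. ∎

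## B Proof of Lemma 2

The function $D=U_y-\Phi$ is nonnegative and $2\delta_f$-smooth, with $D(y)=0$ and $\nabla D(y)=0$. Thus $U_y$ is bounded below, the penalized objective is coercive, and $y^+$ exists. Comparison with $y$ gives

$$\Phi(y^+)\le U_y(y^+)\le\Phi(y)-\tfrac{\theta\varepsilon}2\|y^+-y\|.$$

This proves the claims about the decrease.

At the last iteration, $\|\nabla D(\bar x)\|\le2\delta_f\|\bar x-y\|\le\theta\varepsilon/2$. Optimality of $\bar x$, the triangle inequality and smoothness of $D$ yield

$$U_y(x)\ge U_y(\bar x)-\tfrac{\theta\varepsilon}2r,\qquad D(x)\le D(\bar x)+\tfrac{\theta\varepsilon}2r+\delta_fr^2.$$

Subtracting, we get $\Phi(x)\ge\Phi(\bar x)-\theta\varepsilon r-\delta_fr^2$. Letting $r\to0$ gives $\|\nabla\Phi(\bar x)\|\le\theta\varepsilon$. If $L<\infty$, this also implies $|\Phi(x)-\Phi(\bar x)|\le\theta\varepsilon r+Lr^2/2$. Together these bounds give (2). ∎

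## C Proof of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Since $\bar x$ is not $\varepsilon$-stationary, $\|\nabla G(\bar x)\|\ge(1-\theta)\varepsilon\ge\bar\varepsilon$. By (3), both $G(\bar x)-\inf G$ and $\sup G-G(\bar x)$ are at least $\bar\varepsilon^2/(2\delta_g)$.

Suppose the descending walk ends at $x$ without halting. By Lemma 1, (2) and $\ell_\downarrow\le\bar\varepsilon/a$,

$$B\ge G(\bar x)-G(x)\ge\bar\varepsilon\,\ell_\downarrow-\tfrac a2\ell_\downarrow^2\ge\tfrac12\bar\varepsilon\,\ell_\downarrow.$$

This excludes $\ell_\downarrow=3B/\bar\varepsilon$. Hence $\ell_\downarrow=\bar\varepsilon/a$ and $G(\bar x)-\inf G\ge\bar\varepsilon^2/(2a)$, which proves part 1.

For $L<\infty$, part 2 follows in the same way from the upper bound in (2). For $L=\infty$ we have $\lambda=\delta_g$, and the first paragraph suffices. ∎

*Proof of Theorem 1.* Take $\theta=\eta/5$. Compute an anchor from $0$, test it for stationarity, and run the two walks of Lemma 3. If no stationary point is found, then

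$$B\ge(1-2\theta)^2B^\star>(1-\eta)B^\star=B,$$

which is impossible. The anchor costs at most $1+16\delta_f\Delta/(\theta\varepsilon)^2$ calls of $\nabla f$. Each walk has length at most $5B/\varepsilon$, so Lemma 1 gives the remaining counts.

For the last assertion, (3) gives $\|\nabla G\|\le\sqrt{\delta_gB}$ everywhere. Hence $\|\nabla h(\bar x)\|\le\theta\varepsilon+\sqrt{\delta_gB}=\varepsilon$. ∎

## D Proof of Theorem 2

Since $\Delta\ge B^\star$, we have $\mu\Delta/\varepsilon^2\ge1/2$, so additive constants can be absorbed. If $\theta=\sigma/\delta_g\ge1/100$, use the single walk described after Lemma 1.

Otherwise run Algorithm 3. In its units,

$$a=1,\qquad \delta_f\le1\le\lambda,\qquad B^\star=\tfrac12+\tfrac1{2\lambda}\le1,\qquad B\le(1+\theta)B^\star,\qquad \theta\delta_g\ge1.$$

**The test in line 4.** We have $\|y-\bar x\|\le1$, so $\|z-\bar x\|\le2$. The Riemann sum has error at most $\delta_f\|z-\bar x\|^2/40\le0.1$. An accepted jump therefore decreases $\Phi$ by at least $0.1$. After a rejected jump,

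$$\Phi(\bar x)-\Phi(z)<0.3.\tag{4}$$

**Line 5 halts.** Suppose it does not, and let $x_2$ be the end of its descending walk. Lemma 1, applied to lines 2 and 5, gives

$$h(\bar x)-h(x_2)\ge0.99\,\ell+(1-\theta)(1-\ell)\ge1-2\theta.$$

Part 2 of Lemma 3 gives

$$G(\bar x)-G(x_2)\le B-\frac{1-4\theta}{2\lambda}\le\frac12+3\theta.$$

Therefore

$$\Phi(\bar x)-\Phi(x_2)\ge\tfrac12-5\theta.\tag{5}$$

Put $r=\|x_2-\bar x\|\le1$. By (2), the left side of (5) is at most $\theta+r^2/2$. Hence $r^2\ge1-12\theta$.

The vectors $u=(x_1-\bar x)/\ell$ and $v=(x_2-x_1)/(1-\ell)$ have norm at most one, so

$$r^2=\|\ell u+(1-\ell)v\|^2\le1-\ell(1-\ell)\|u-v\|^2.$$

Since $y-x_2=(1-\ell)(u-v)$, we obtain $\|y-x_2\|^2\le12\theta/\ell=0.12$. Thus $x_2$ is feasible in line 3, and

$$\Phi(z)\le U_y(z)\le U_y(x_2)\le\Phi(x_2)+\delta_f\|x_2-y\|^2\le\Phi(\bar x)-0.33.$$

This contradicts (4).

**Counting calls.** Lines 1–4 are executed at most $1+20\Delta=O(\Delta)$ times. Each execution makes $O(1+\theta\delta_g)=O(\sigma)$ calls of $\nabla g$, and $O(1)$ calls of $\nabla f$ outside `Anchor`.

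The value of $\Phi$ never increases along anchors and accepted jumps. By Lemma 2, all anchors together therefore cost $O(\Delta/\theta^2)$ calls of $\nabla f$.

Line 5 is executed at most once, and both of its walks have length at most one. It costs $O(1/\theta)$ calls of $\nabla f$ and $O(\delta_g/\theta)$ calls of $\nabla g$. Restoring the units gives the theorem. ∎

## E Hiding a Chain

This section reduces both lower bounds to a construction in $\mathbb R^N$. Fix $R=17$, $\tau\in(0,1]$ and $\kappa,\lambda\ge1$. Let $y_{\le q}$ denote $y$ with all coordinates after the $q$-th set to zero.

**Definition 2.** Functions $\bar C,\bar G:\mathbb R^N\to\mathbb R$ form a *chain of range $\bar B$* if the following hold.

- **(P1)** $\bar C$ is nonnegative, convex, Lipschitz and $1$-smooth, with $\bar C(0)=0$. The function $\bar G$ is $\kappa$-smooth with values in $[-\bar B,0]$.
- **(P2)** If $0\le q<N$ and $|y_l|\le\tau$ for all $l>q$, then $\bar C(y)=\bar C(y_{\le q})$ and $\bar G(y)=\bar G(y_{\le q+1})$.
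- **(P3)** Whenever $y_N\le\tau$, we have $\|\nabla\bar h(y)\|\ge1$, where
$$\bar h(y)=\tfrac\lambda2\operatorname{dist}^2(y,[-\tau,R]^N)-\bar C(y)+\bar G(y).$$

Property (P2) says that only $\bar G$ reveals new coordinates, one at a time.

**Lemma 4.** *Given a chain and $\xi\in(0,1/2)$, there are $c',d_0>0$ such that for every $d\ge d_0$ there are a fixed $h_1$ and a random pair $(F,G)$, all $C^\infty$ on $\mathbb R^d$, with these properties.*

1. *$F$, $G$ and $\Phi$ have smoothness constants $(1+\xi)/2$, $(1+\xi)\kappa$ and $(1+\xi)\lambda$, and $G$ takes values in $[-\bar B,0]$.*
2. *$h(0)-\inf h\le\bar B+\max_{[-\tau,R]^N}\bar C+\operatorname{Lip}(\bar C)^2+\xi$.*
3. *An algorithm with fewer than $N$ calls of $G$ and at most $e^{c'd}$ calls of $F$ finds a $(1-\xi)$-stationary point with probability less than $1/2$.*

*If $\bar C=0$, one can take $F=0$.*

*Proof.* Let $\rho\ge2$ be large. In this proof, "bounded" and $o(1)$ refer to $\rho\to\infty$ with the chain fixed. They are uniform in $d$, in $x$ and in the random choices.

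**Directions.** Put $S=\lfloor128\rho^2/\tau^2\rfloor+1$ and $\zeta=1/(\rho(S+N))$. By Hoeffding's inequality for random sign vectors, there are $m=\lfloor e^{\zeta^2d/4}\rfloor$ unit vectors $u_k\in\mathbb R^d$ with $|\langle u_k,u_l\rangle|\le\zeta$ for $k\ne l$. The Gram matrix of any $S+N$ of them is within $1/\rho$ of the identity in operator norm. Consequently,

$$\|x\|\le4\rho\quad\Longrightarrow\quad\#\{k:|\langle u_k,x\rangle|\ge\tau/2\}<S,\tag{6}$$

since otherwise $S\tau^2/4\le2\|x\|^2\le32\rho^2$.

Choose distinct indices $j_1,\dots,j_N$ uniformly at random. Let $V$ be the matrix with columns $u_{j_1},\dots,u_{j_N}$.

**Functions.** Define the polyhedron

$$\mathcal K=\{x:-\tau\le\langle u_k,x\rangle\le R\ \text{ for all }k\le m\},$$

and let $\Pi$ be the projection onto it. Let $\chi(x)=\chi_0(\|x\|/\rho)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

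By (P1) and (3), the gradient of $\chi(x)(\bar G-\bar C)(V^\top x)$ is bounded by some $M$ independent of $\rho$. Let $W$ be the radial function with $W(0)=0$ and radial derivative $(M+2)\min\{1,(\|x\|/\rho-1)_+\}$. Set

$$h_1=\tfrac\lambda2\operatorname{dist}^2(x,\mathcal K)+W-\tfrac14\|x\|^2,\qquad F=\tfrac14\|x\|^2-\chi\,\bar C(V^\top x),\qquad G=\chi\,\bar G(V^\top x).$$

If $\bar C=0$, omit both terms $\frac14\|x\|^2$. The function $h_1$ does not depend on the random indices.

**Smoothness and gap.** The Hessian of $W$, and all Hessian terms containing a derivative of $\chi$, are $o(1)$. Here we use that $\bar C$ grows at most linearly. Almost everywhere, the Hessian of $\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ lies between $0$ and $I$, and so does that of $\bar C$. Thus $F,G,\Phi$ have smoothness constants $\frac12+o(1)$, $\kappa+o(1)$ and $\lambda+o(1)$.

We have $h(0)\le0$. With $r=\|x-\Pi x\|$ and $\|V\|\le\sqrt2$,

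$$h(x)\ge\tfrac12r^2-\bar C(V^\top\Pi x)-\sqrt2\operatorname{Lip}(\bar C)\,r-\bar B.$$

Since $V^\top\Pi x\in[-\tau,R]^N$, minimizing over $r$ gives part 2.

**Large gradients.** We claim that

$$\|\nabla h(x)\|\ge1-o(1)\quad\text{if }\|x\|\ge2\rho\ \text{ or }\ \langle u_{j_N},x\rangle\le\tau.\tag{7}$$

Since $0\in\mathcal K$, we have $\langle x,x-\Pi x\rangle\ge0$. For $\|x\|\ge2\rho$, the radial derivative of $h$ is therefore at least $(M+2)-M=2$. In particular, $h$ attains its minimum.

Now let $\|x\|<2\rho$ and put $y=V^\top x$. We may assume $\|\nabla h(x)\|\le1$. In this region,

$$\nabla h(x)=\lambda(x-\Pi x)+\nabla W(x)+V\nabla(\bar G-\bar C)(y).$$

It follows that $x-\Pi x$ is bounded, and hence so is $y$. The vector $\nabla W(x)$ is a bounded multiple of $x/\|x\|$ and vanishes for $\|x\|\le\rho$. Thus $V^\top\nabla W(x)=o(1)$.

Since $\|\Pi x\|\le\|x\|$, (6) shows that fewer than $S$ constraints are active at $\Pi x$. Write $x-\Pi x=\sum_kb_ku_k$, where $b_k$ belongs to the normal cone of $[-\tau,R]$ at $\langle u_k,\Pi x\rangle$. Fewer than $S$ coefficients are nonzero. Put $b'=(b_{j_1},\dots,b_{j_N})$. The Gram bound shows that $b$ is bounded and that

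$$V^\top(x-\Pi x)=b'+o(1).$$

The point $y'=V^\top\Pi x+b'$ satisfies $y'=y+o(1)$, and its projection onto $[-\tau,R]^N$ is $V^\top\Pi x$. So $b'$ is the gradient of $\frac12\operatorname{dist}^2(\cdot,[-\tau,R]^N)$ at $y'$. This gradient is $1$-Lipschitz, and hence

$$V^\top\nabla h(x)=\nabla\bar h(y)+o(1).$$

Now (P3) and $\|V\|=1+o(1)$ give (7).

**Smoothing.** Fix $\rho$ so that all the errors are below $\xi/4$. Convolve $h_1,F,G$ with a smooth probability density supported in a ball of sufficiently small radius, less than $\tau/4$. This preserves the smoothness constants and the range of $G$, and does not decrease $\inf h$. It changes $h(0)$, and uniformly $\nabla h$, by less than $\xi/4$. Parts 1 and 2 hold, and the points in (7) have gradient norm greater than $1-\xi$.

**Information.** Fix the algorithm's random seed and consider an ideal run. After $q$ calls of $G$, it answers calls of $F$ using $\bar C(y_{\le q})$ in place of $\bar C(y)$. It answers the next call of $G$ using $\bar G(y_{\le q+1})$ in place of $\bar G(y)$. A query or output $x$ produced after $q$ calls of $G$ then depends only on $j_1,\dots,j_q$.

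Call this point *bad* if $\|x\|\le4\rho$ and $|\langle u_{j_l},x\rangle|\ge\tau/2$ for some $l>q$. By (6), this has probability at most $NS/(m-N)$.

If $x$ is not bad, the true and ideal functions agree on the ball of radius $\tau/2$ around $x$ before smoothing. This follows from (P2) if $\|x\|\le4\rho$, and from $\chi=0$ otherwise. The answers therefore agree after smoothing.

If no point of the ideal run is bad, the two runs coincide, and the output is covered by (7). With $Q$ calls of $F$, the success probability is thus at most $(Q+N)NS/(m-N)$. For $Q\le e^{\zeta^2d/8}$, this tends to zero as $d\to\infty$. ∎

## F Proof of Theorem 3

Work in units with $\varepsilon=\mu=1$, and write $\kappa=\delta_g$. Then

$$1\le\lambda\le\kappa,\qquad B^\star=\tfrac12+\tfrac1{2\lambda}\in[\tfrac12,1].$$

Put

$$\tau=\min\{\eta/8,\,1/\kappa\},\qquad K=\max\{1,\lfloor\eta\kappa/800\rfloor\},\qquad \bar B=(1+\eta/2)B^\star\le\tfrac32.$$

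Let $p$ be the convex function with $p(0)=0$ and $p'(t)=\min\{t_+,2\}$.

### F.1 One Stage

**Lemma 5.** *There are $t_0\in[\tau,1]$ and a $\kappa$-smooth function $\Gamma:\mathbb R^K\to[0,\bar B]$ with the following properties, where $t=z_K$.*

1. *$\Gamma(z)$ does not depend on $t$ in the region $t\ge2$.*
2. *If $0\le q<K$ and $|z_l|\le\tau$ for all $l>q$, then $\Gamma(z)=\Gamma(z_{\le q+1})$.*
3. *Whenever $t<3$, we have $\|\nabla H(z)\|\ge1$, where*
$$H(z)=\tfrac\lambda2\operatorname{dist}^2(z,[-\tau,R]^K)-p(t-t_0)-\Gamma(z).$$

*Proof.* **Case $\eta\kappa<800$.** Here $K=1$. Take $t_0=\tau$, and define $\Gamma$ by $\Gamma(-\infty)=0$ and

$$\Gamma'(t)=\big(\min\{1,\ 1+\lambda(t+\tau),\ 1-(t-\tau)\}\big)_+.$$

It is $\lambda$-smooth, and its range is $\frac1{2\lambda}+2\tau+\frac12\le\bar B$. Parts 1 and 2 are immediate. For $t<3$,

$$-H'(t)=\lambda(-\tau-t)_++p'(t-\tau)+\Gamma'(t)\ge1.$$

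**Case $\eta\kappa\ge800$.** We spend the surplus range on a fine chain. Put $\nu=27/\kappa<0.04$, $t_0=2\nu$ and $\lambda'=(1/\lambda+\nu)^{-1}$. Note that $\tau\le\nu$.

Define four nondecreasing functions that vanish at $-\infty$. The derivative of $\alpha$ is the symmetric triangle on $[\nu,2\nu]$ of height $2/\nu$, so $\alpha$ rises from $0$ to $1$. The others are given by

$$\beta'(t)=\big(\min\{1,\ 3-|t|/\nu\}\big)_+,$$

$$\gamma'(t)=\big(\min\{(t-\nu)/\nu,\ 1-(t-2\nu)\}\big)_+,$$

$$\psi'(r)=\big(\min\{r/\nu,\ 1-\lambda'(r-\nu)\}\big)_+.$$

The suprema of $\beta,\gamma,\psi$ are $5\nu$, $\frac12+\frac\nu2$ and $\frac1{2\lambda}+\nu$. With $r(z)=\operatorname{dist}(z,[-\tau,\infty)^K)$, set

$$\Gamma(z)=\beta(z_1)+\sum_{l=2}^K\alpha(z_{l-1})\beta(z_l)+\big[\psi(\infty)-\psi(r(z))\big]+\gamma(t).\tag{8}$$

Then $0\le\Gamma\le B^\star+6.5\,\nu K\le B^\star+\eta/4\le\bar B$.

Almost everywhere, the terms containing $\beta$ have a tridiagonal Hessian. Its diagonal entries are at most $21/\nu$ in absolute value, and its off-diagonal entries are at most $2/\nu$. Its norm is therefore at most $25/\nu$. Each of the last two terms of (8) is $(1/\nu)$-smooth; for the first of them we use $|\psi''(r)|\le1/\nu$ and $\psi'(r)/r\le1/\nu$. So $\Gamma$ is $\kappa$-smooth.

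Part 1 is clear. Part 2 holds because $\alpha$ and $\gamma$ vanish on $(-\infty,\tau]$, and coordinates in $[-\tau,\tau]$ do not contribute to $r$.

For part 3, note that every summand of $\Gamma$ is nondecreasing in every coordinate. If $z_l\le R$, all contributions to $-\partial_lH$ are therefore nonnegative. There are three possibilities.

- Suppose $r\ge\nu$. Each coordinate with $z_l<-\tau$ satisfies $-\partial_lH\ge(\lambda+\psi'(r)/r)(-\tau-z_l)$. Hence $\|\nabla H\|\ge\lambda r+\psi'(r)\ge1$.
- Suppose $r<\nu$ and some $z_l<2\nu$. Take the first such $l$. Then $|z_l|\le2\nu$, and the factor in front of $\beta(z_l)$ equals one. Hence $-\partial_lH\ge\beta'(z_l)=1$.
- Otherwise $2\nu\le t<3$, and $-\partial_tH\ge\gamma'(t)+p'(t-2\nu)\ge1$. ∎

### F.2 Reusing the Range

Take $n$ stages. Write $y=(z^1,\dots,z^n)\in\mathbb R^N$ with $N=nK$, and let $t_i$ be the last coordinate of $z^i$. Define

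$$Z_i=\{y:\ t_l\ge R\ \text{ for all }l<i,\ \ t_i\le3\},\qquad \omega_i(y)=\cos^2\Big(\min\Big\{\frac{\operatorname{dist}(y,Z_i)}4,\ \frac\pi2\Big\}\Big),$$

$$\bar C(y)=\sum_{i=1}^np(t_i-t_0),\qquad \bar G(y)=-\sum_{i=1}^n\omega_i(y)\,\Gamma(z^i).$$

**Lemma 6.** *The functions $\bar C,\bar G$ form a chain of range $\bar B$.*

*Proof.* **(P1).** The claims about $\bar C$ are immediate.

On the support of $\omega_i$ we have $t_i\le3+2\pi<10$. On the support of any later gate we have $t_i\ge R-2\pi>10$. The closed supports are therefore disjoint, and $\bar G$ takes values in $[-\bar B,0]$.

It remains to show that a single product $\omega_i\Gamma$ is $\kappa$-smooth. The gate has a Lipschitz gradient, and direct differentiation gives, almost everywhere,

$$\|\nabla\omega_i\|\le\min\Big\{\tfrac14,\ \tfrac12\sqrt{1-\omega_i}\Big\},\qquad \|\nabla^2\omega_i\|\le\tfrac18.$$

By (3), $\|\nabla\Gamma\|^2\le3\kappa/2$.

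The only variable common to $\omega_i$ and $\Gamma(z^i)$ is $t_i$. The gate does not depend on it for $t_i\le3$, and $\Gamma$ does not depend on it for $t_i\ge2$. Locally, the two factors thus depend on disjoint sets of coordinates. Let $v_1$ and $v_2$ be the parts of a vector $v$ on the coordinates of the gate and of $\Gamma$. Almost everywhere,

$$\big|v^\top\nabla^2(\omega_i\Gamma)v\big|\le\omega_i\kappa\|v_2\|^2+\sqrt{\tfrac32\kappa(1-\omega_i)}\,\|v_1\|\|v_2\|+\tfrac3{16}\|v_1\|^2.$$

The middle term is at most $(1-\omega_i)\kappa\|v_2\|^2+\frac38\|v_1\|^2$. The total is at most $\kappa\|v_2\|^2+\frac9{16}\|v_1\|^2\le\kappa\|v\|^2$, as required.

**(P2).** The statement about $\bar C$ follows from $t_0\ge\tau$. Let coordinate $q+1$ belong to stage $i$. Then $|t_i|\le\tau$, so all later gates vanish and $\omega_i$ depends only on earlier stages. The earlier summands of $\bar G$ involve only the first $q$ coordinates. Part 2 of Lemma 5 handles $\Gamma(z^i)$.

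**(P3).** If $y_N\le\tau$, there is a first $i$ with $t_i<R$.

If $t_i<3$, then $y\in Z_i$. Hence $\omega_i(y)=1$, $\nabla\omega_i(y)=0$, and the other gates vanish near $y$. It follows that $\nabla_{z^i}\bar h(y)=\nabla H(z^i)$, which has norm at least one by Lemma 5.

If $3\le t_i<R$, then $p'(t_i-t_0)=2$, and the distance term has zero derivative in $t_i$. Only a gate can contribute to $\partial_{t_i}\bar G$, and at most one gate is active. Therefore $-\partial_{t_i}\bar h\ge2-\frac32\cdot\frac14>1$. ∎

### F.3 Conclusion

We have $\bar C\le34n$ on $[-\tau,R]^N$ and $\operatorname{Lip}(\bar C)^2\le4n$. The instances of Lemma 4 thus have gap at most $40n$.

Return to the original units by scaling gradients by $\varepsilon/(1-\xi)$ and smoothness constants by $\mu/(1+\xi)$. The smoothness constants of $F,G,\Phi$ become $\mu/2\le\delta_f$, $\delta_g$ and $\lambda\le L$. The range of $G$ is at most

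$$\frac{1+\xi}{(1-\xi)^2}\Big(1+\frac\eta2\Big)B^\star.$$

For sufficiently small $\xi$, this is at most $B$, and the gap is at most $50n\varepsilon^2/\mu$.

Choose $n=\lfloor\mu\Delta/(50\varepsilon^2)\rfloor\ge1$. Assumptions 1–3 hold, and

$$N=nK\ge\frac{\mu\Delta}{100\,\varepsilon^2}\cdot\frac{1+\eta\delta_g/\mu}{1601}=\frac{\sigma\Delta}{160100\,\varepsilon^2}.$$

Part 3 of Lemma 4 and averaging over the random instance prove the lower bound, with $f_1=h_1$ and $g_1=0$.

If $L=\delta_f$, we may instead take $f_1=0$ and $f=\Phi$. This satisfies Assumption 2, and an oracle for $\Phi$ can be simulated from one for $F$ because $h_1$ is fixed. ∎

## G Proof of Proposition 1

Choose units with $\varepsilon=1$ and $\delta_g=800$, and put $\kappa=\lambda=800$ and $\tau=1/\kappa$. Take $\bar C=0$, and let $-\bar G$ be the function (8) without the term $\gamma$, with $N=K=\lfloor\kappa B/200\rfloor\ge1$.

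Its range is at most $5\nu K+\nu+1/(2\kappa)\le163K/\kappa<B$. Properties (P1) and (P2) follow as in Lemma 5. If $y_N\le\tau$, one of the first two possibilities at the end of that proof applies, which gives (P3).

Apply Lemma 4 with $F=0$ and small $\xi$, and rescale as in F.3. Both the range and the gap are at most $B\le\Delta$, and $\Phi$ is $\delta_g$-smooth. At least $K=\Omega(\delta_gB/\varepsilon^2)$ calls of $\nabla g$ are needed. ∎

## H Proof of Proposition 2

Put $r=8B/\varepsilon$ and start at $x=0$. Call $\nabla f$ on a net of mesh $B/(4\delta_fr)$ in the ball of radius $r$ around $x$. Such a net can be chosen with at most $(1+512\,\delta_fB/\varepsilon^2)^d$ points. These calls determine $\nabla F$ on the ball to within $B/(4r)$. Integration along segments then determines $\Phi-\Phi(x)$ on the ball to within $B/4$.

If some point has an estimated decrease of at least $B$, move there and repeat. Each move decreases $\Phi$ by at least $3B/4$, so $O(\Delta/B)$ nets are used.

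At the end, $\Phi\ge\Phi(x)-5B/4$ on the ball, and hence $h\ge h(x)-9B/4$ there. A descending walk of length $r$ and accuracy $1/2$ that did not halt would decrease $h$ by $4B$ inside this ball. It therefore halts, and Lemma 1 bounds its calls. ∎
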